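# The Shaping Loss of SoftBinary Coding: High-Resolution Bounds for Factorized Discrete Latents under Squared Error

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftBinary Coding (SBC) compresses a source by simulating $L$ conditionally independent binary channels against a factorized prior. In experiments, it recovers much of the shaping gain of vector quantization. We ask whether it recovers all of this gain as $L\to\infty$. We answer this for squared error, unrestricted networks, and latents with $q$ letters, where $q=2$ is SBC. For a finite-variance source in $\mathbb R^d$ that does not lie in a hyperplane, the training loss can approach Shannon's limit only if $d$ latents already attain it. In particular, the i.i.d. Gaussian source has a positive gap at every positive rate. For every finite-variance source with finite differential entropy, the high-resolution gap is at least $c_d\sqrt{\log q}/q$ nats, whatever the number of latents. This order in $q$ is attained for bounded densities with bounded support and for the i.i.d. Gaussian source. For the scalar uniform source, explicit binary codes come within 0.095 dB of the limit along a sequence of growing rates.

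## 1. Introduction

Channel simulation offers neural compressors an alternative to quantization. Entropy-coded scalar quantizers lose 1.53 dB at high resolution (Gish & Pierce, 1968), and deterministic quantizers of any fixed dimension also incur a positive loss (see Koch & Vazquez-Vilar, 2018). A stochastic encoder avoids this obstruction in principle, since it can implement Shannon's test channel itself.

SoftBinary Coding (Ozyilkan et al., 2026) makes this approach practical. Its encoder emits bits that are independent given the source, and its prior treats them as independent. The bits are communicated with a generalization of PolarSim (Sriramu et al., 2024). Trained with $L=32$ bits per sample, SBC matches or beats trellis coded quantization on uniform and Gaussian sources, and its authors propose it as a route to the rate–distortion bound. Polar simulation has since been extended to $q$-ary outputs (Rowan & Khisti, 2026).

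How far does this route go? The latent space has $q^L$ points and the networks are arbitrary, so one might expect the gap to close as $L$ grows. We obtain three results under squared error, for finite-variance sources in $\mathbb R^d$.

i) **Adding latents does not close the gap.** If the source does not lie in a hyperplane, the infimum of the loss over all $L$ equals Shannon's limit if and only if a code with $L=d$ attains that limit (Theorem 3.1). For the i.i.d. Gaussian source, this fails at every positive rate.

ii) **There is a universal shaping loss.** For every source with finite differential entropy, the high-resolution gap is at least $c_d\sqrt{\log q}/q$ (Theorem 3.3). The constant depends on neither $L$ nor the source.

iii) **This order is exact** for bounded densities with bounded support and for the i.i.d. Gaussian source (Theorem 4.1). For binary latents and the scalar uniform source, explicit codes bring the gap below 0.095 dB along a sequence of rates (Theorem 4.2).

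The closest earlier work is by Shekhovtsov et al. (2022). Building on Arnold & Strauss (1991), they show that an exponential-family variational autoencoder with an exactly tight variational bound has a generalized linear decoder. Their approximate version assumes that all posterior probabilities are at least some $\alpha$, and its error scales as $\alpha^{-2}$. Since $\alpha\le 2^{-L}$ for $L$ bits, it does not control the limit $L\to\infty$. Our estimates are uniform in $L$ and allow latents that are nearly deterministic, very rare, or very weakly informative. We are not aware of an earlier lower bound on the gap of SBC for the Gaussian or uniform source that holds for all $L$.

## 2. Background

### 2.1 Factorized stochastic codes

Let $X\in\mathbb R^d$ satisfy $\mathbb E|X|^2<\infty$. Logarithms are natural.

**Definition 2.1.** A *factorized $q$-ary code* consists of:

- a latent space $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_L$, with $L$ finite and $|\mathcal Z_j|\le q$;
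- a measurable encoder $x\mapsto\mu_x$, where each $\mu_x$ is a product distribution on $\mathcal Z$;
- a product prior $p$ on $\mathcal Z$;
- a decoder $g:\mathcal Z\to\mathbb R^d$.

With $Z\sim\mu_X$, its rate and distortion are
$$R=\mathbb E\,D_{\rm KL}(\mu_X\|p),\qquad D=\mathbb E|X-g(Z)|^2 .$$

For $q=2$, the loss $R+\lambda D$ is the SBC training objective. The best prior gives $R=\sum_jI(X;Z_j)$, the rate that generalized PolarSim is designed to realize. Let $\mathcal L_q(\lambda)$ be the infimum of $R+\lambda D$ over all such codes and **all $L$**. Time sharing, or a dither shared by the two networks, only averages the losses of such codes, so neither lowers $\mathcal L_q$.

### 2.2 Shannon's limit

Let $R_X$ be the rate–distortion function. Its Lagrangian has the variational form (Csiszár, 1974)
$$\mathcal L^*(\lambda):=\inf_D\,[R_X(D)+\lambda D]=\inf_\rho\mathcal F(\rho),\qquad \mathcal F(\rho)=-\mathbb E\log\int e^{-\lambda|X-y|^2}\rho(dy), \tag{1}$$
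where $\rho$ ranges over probability measures. We call a minimizer an *optimal reproduction law*. We study the gap
$$\Gamma_q(\lambda)=\mathcal L_q(\lambda)-\mathcal L^*(\lambda)\ge0 .$$

If $X$ has a density $f$ and finite differential entropy $h(X)$, the Shannon lower bound holds and is asymptotically tight (Linder & Zamir, 1994):
$$0\le\mathcal L^*(\lambda)-h(X)-\tfrac d2\log\tfrac\lambda\pi\longrightarrow0\qquad(\lambda\to\infty). \tag{2}$$

In *normalized units*, we multiply $X$ and $g$ by $\sqrt{2\lambda}$, so that the multiplier becomes $1/2$. Let $\phi$ be the standard Gaussian density, and set
$$\nu_x(z)=p(z)\phi(x-g(z)),\qquad Q(x)=\sum_z\nu_x(z),\qquad\bar\nu_x=\nu_x/Q(x). \tag{3}$$
Let $\rho$ be the law of $g$ under $p$. Expanding the logarithms gives
$$R+\lambda D=\mathcal F(\rho)+\mathbb E\,D_{\rm KL}(\mu_X\|\bar\nu_X). \tag{4}$$
When $h(X)$ is finite, the same expansion gives the excess over the Shannon lower bound:
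$$\gamma:=R+\lambda D-h(X)-\tfrac d2\log\tfrac\lambda\pi=\int\sum_zf(x)\mu_x(z)\log\frac{f(x)\mu_x(z)}{\nu_x(z)}\,dx. \tag{5}$$
Here the integral is in normalized units. For codes of finite rate we may assume $p>0$, by deleting unused letters.

## 3. Limits of factorized discrete latents

### 3.1 When the limit can be approached

We begin with an informal calculation. Call a function on $\mathcal Z$ *additive* if it is a sum of functions of single coordinates. Suppose that the last term of (4) vanishes. Then $\bar\nu_x$ is a product distribution, so $|x-g(z)|^2$ is additive in $z$. Varying $x$ shows that both $g$ and $|g|^2$ are additive. Different latents must therefore move $g$ in orthogonal directions, and at most $d$ latents can move it at all.

Rolínek et al. (2019) observed a related orthogonality for diagonal Gaussian encoders. Lemma A.1 gives a robust version whose constants do not depend on $L$. It is in the spirit of the Friedgut–Kalai–Naor theorem and its extensions to sums of independent variables (Friedgut et al., 2002; Jendrej et al., 2015). It leads to the following characterization, proved in Appendix B.

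**Theorem 3.1.** *Let $X\in\mathbb R^d$ have finite second moment and not be concentrated on an affine hyperplane. For $\lambda>0$ and $q\ge2$, the following are equivalent.*

1. *$\Gamma_q(\lambda)=0$.*
2. *Some optimal reproduction law is the law of $y_0+Y_1+\dots+Y_d$. Here $y_0$ is constant, and the $Y_i$ are independent, take at most $q$ values each, and lie in mutually orthogonal, possibly trivial, subspaces.*
3. *A factorized $q$-ary code with $L=d$ attains $\mathcal L^*(\lambda)$.*

Thus, on a scalar source, SBC can approach Shannon's limit only where a single bit attains it.

**Corollary 3.2.** *Let $X\sim\mathcal N(0,I_d)$, $0<D<d$ and $q\ge2$. Then $\Gamma_q(d/2D)>0$, and every factorized $q$-ary code with distortion at most $D$ has rate at least $R_X(D)+\Gamma_q(d/2D)$.*

*Proof.* Put $\lambda=d/(2D)>1/2$. In normalized units, $\mathcal F(\rho)$ is a constant plus $D_{\rm KL}(f\|\rho*\phi)$. Its unique minimizer is $\mathcal N(0,(2\lambda-1)I_d)$, which is not finitely supported. So $\Gamma_q(\lambda)>0$ by Theorem 3.1. The rate bound follows from $\mathcal L^*(\lambda)=R_X(D)+\lambda D$. ∎

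### 3.2 The gap at high resolution

Theorem 3.1 leaves open whether the gap vanishes as the rate grows. Our main result shows that it does not.

**Theorem 3.3.** *For every $d$ there is $c_d>0$ with the following property. For every $q\ge2$ and every source in $\mathbb R^d$ with finite second moment and finite differential entropy,*
$$\liminf_{\lambda\to\infty}\Gamma_q(\lambda)\ \ge\ c_d\,\frac{\sqrt{\log q}}{q}.$$

Take $\lambda=d/(2D)$ and use the asymptotic tightness of the Shannon lower bound. It follows that, as $D\to0$, codes with distortion at most $D$ need rate at least $R_X(D)+c_d\sqrt{\log q}/q-o(1)$.

The proof is in Appendix C. For $d=1$, its three ideas are as follows.

1. Wherever the local loss is small, one latent controls the reconstruction.
2. To keep the local loss below $\epsilon$, that latent must spend order $\sqrt{\log(1/\epsilon)}$ letters per unit length. This density of points is familiar from approximation by finite Gaussian mixtures (Ma et al., 2024).
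3. The letters therefore run out after a distance of about $q/\sqrt{\log q}$, and the other latents must then change. Such a change costs a constant, *however slowly it is made*.

The third step is the delicate one. Interpolating smoothly over a distance $n$ often costs only $1/n^2$ per unit length. We show that the factorized prior rules this out, so the cost is of order $1/n$.

## 4. Codes with a small gap

### 4.1 Large alphabets

The lower bound suggests a design. Deterministic latents select a tile of side about $q/\sqrt{\log q}$. One stochastic latent per coordinate then locates the source within the tile. To fit a nonuniform source with a factorized prior, we sort the tiles by probability and use one latent to name a group of tiles with similar probabilities. Appendix D analyzes this code.

**Theorem 4.1.** *Suppose that $X$ has a density $f$ of one of the following kinds:*

1. *a bounded density with bounded support in $\mathbb R^d$;*
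2. *a scalar density with $f(x)\le Ke^{-x^2/K}$ for some $K$;*
3. *a finite product of such densities.*

*Then there is a constant $C_f$ such that, for every $q\ge2$,*
$$\limsup_{\lambda\to\infty}\Gamma_q(\lambda)\le C_f\,\frac{\sqrt{\log q}}q .$$

For these sources, the high-resolution gap is therefore $\Theta(\sqrt{\log q}/q)$.

### 4.2 Binary latents

Label the points of a uniform grid with a Gray code. Randomized rounding between two neighboring points then randomizes just one bit, so it is a valid SBC encoder.

**Theorem 4.2.** *Let $X$ be uniform on $[0,1]$, let $L\ge1$, and let $\lambda=4^L/0.27$. Gray-labeled logistic rounding with $L$ bits gives*
$$\Gamma_2(\lambda)\le0.01093+0.22\cdot2^{-L}\ \text{ nats}.$$

The proof is in Appendix E. The first term is less than 0.095 dB. This number is not new: Wang & He (2008) obtain 0.0945 dB from the same test channel for periodic binary quantization codes. Theorem 4.2 shows that this channel fits the constraints of SBC.

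## 5. Discussion

SBC has a shaping loss of its own. On the scalar uniform source, $\liminf_{\lambda\to\infty}\Gamma_2(\lambda)$ is positive and at most 0.095 dB, compared with 1.53 dB for scalar quantization. Wider latent spaces, larger networks and better optimization cannot remove it. Larger alphabets reduce it, but only polynomially.

The lower bounds use the factorization of both the encoder and the prior. They do not apply to autoregressive models, or to multilevel simulation in which later bits are conditioned on earlier ones (Rowan et al., 2026). They also do not cover side information or other distortion measures.

We have determined the order of the gap in $q$, but not its constant. The value of $c_d$ that the proof would give is very small, and we have not computed it. The exact binary loss and the dependence of the gap on $d$ remain open.

## Impact Statement

This work is a mathematical analysis of a class of compression methods. We foresee no direct societal consequences.

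## References

- Arnold, B. C. and Strauss, D. J. Bivariate distributions with conditionals in prescribed exponential families. *J. R. Stat. Soc. B*, 1991.
- Bucklew, J. A. and Wise, G. L. Multidimensional asymptotic quantization theory with $r$th power distortion measures. *IEEE Trans. Inf. Theory*, 1982.
- Csiszár, I. On an extremum problem of information theory. *Studia Sci. Math. Hungar.*, 1974.
- Esseen, C.-G. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 1966.
- Friedgut, E., Kalai, G., and Naor, A. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 2002.
- Gish, H. and Pierce, J. N. Asymptotically efficient quantizing. *IEEE Trans. Inf. Theory*, 1968.
- Jendrej, J., Oleszkiewicz, K., and Wojtaszczyk, J. O. On some extensions of the FKN theorem. *Theory of Computing*, 2015.
- Koch, T. and Vazquez-Vilar, G. A rigorous approach to high-resolution entropy-constrained vector quantization. *IEEE Trans. Inf. Theory*, 2018.
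- Linder, T. and Zamir, R. On the asymptotic tightness of the Shannon lower bound. *IEEE Trans. Inf. Theory*, 1994.
- Ma, Y., Wu, Y., and Yang, P. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
- Ozyilkan, E., Sriramu, S. M., Erkip, E., Wagner, A. B., and Ballé, J. SoftBinary Coding: A new information-theoretic neural compression paradigm. *ICML*, 2026. arXiv:2606.29578.
- Rolínek, M., Zietlow, D., and Martius, G. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019.
- Rowan, J. and Khisti, A. J. Polar-coded importance sampling for scalable approximate channel simulation. arXiv:2612.18863, 2026.
- Rowan, J., Phan, B., and Khisti, A. J. Scalable discrete-to-continuous channel simulation for compression and privacy. arXiv:2609.12067, 2026.
- Shekhovtsov, A., Schlesinger, D., and Flach, B. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.
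- Sriramu, S. M., Barsz, R., Polito, E., and Wagner, A. B. Fast channel simulation via error-correcting codes. *NeurIPS*, 2024.
- Wang, Q. and He, C. Design and analysis of LDGM-based codes for MSE quantization. arXiv:0801.2423, 2008.

## A. Additive vectors with nearly additive squared norm

Let $Z=(Z_1,\dots,Z_L)$ have independent, finitely valued coordinates, and let $Z'$ be an independent copy. For $S\subseteq[L]$, obtain $Z^S$ from $Z$ by taking the coordinates in $S$ from $Z'$. For an additive function $G(z)=\sum_jG_j(z_j)\in\mathbb R^d$, put
$$\xi_j=G_j(Z_j)-G_j(Z_j'),\qquad\xi_S=\sum_{j\in S}\xi_j=G(Z)-G(Z^S).$$
The $\xi_j$ are independent and symmetric. If $S\subseteq S'$, then $\xi_S$ is the average of the two vectors $\xi_S\pm\xi_{S'\setminus S}$, each distributed as $\xi_{S'}$. Hence
$$\Pr(|\xi_S|>t)\le2\Pr(|\xi_{S'}|>t). \tag{6}$$

**Lemma A.1.** *Let $0<\delta\le\frac1{2d(d+1)}$. Suppose that some additive real function $U$ satisfies*
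$$\Pr\Big(\big||G(Z)|^2-U(Z)\big|>\delta^{d+2}\Big)\le\delta^{d+2}.$$
*Then the following hold.*

1. *For disjoint $S,S'$, we have $\Pr(|\langle\xi_S,\xi_{S'}\rangle|>2\delta^{d+2})\le4\delta^{d+2}$.*
2. *There is $J\subseteq[L]$ with $|J|\le d$ and $\Pr(|\xi_{J^c}|>(2d+1)\delta)\le(2d+1)\delta$.*
3. *This $J$ can be chosen so that each $j\in J$ has a unit vector $u$ with $\Pr(|\langle u,\xi_{[L]}-\xi_j\rangle|>\delta)\le\delta$.*

*Proof.* With $F=|G|^2-U$, additivity gives
$$F(Z)-F(Z^S)-F(Z^{S'})+F(Z^{S\cup S'})=2\langle\xi_S,\xi_{S'}\rangle .$$
All four arguments have the law of $Z$, which proves part 1.

Call $S$ *active* if $\Pr(|\xi_S|>\delta)>\delta$. Suppose that $d+1$ disjoint sets are active. With probability greater than $\delta^{d+1}$, all their vectors have norm greater than $\delta$. Among any $d+1$ unit vectors in $\mathbb R^d$, some pair has inner product at least $1/d$ in absolute value, since otherwise the Gram matrix would be strictly diagonally dominant and hence invertible. On this event, some pair therefore has $|\langle\xi_S,\xi_{S'}\rangle|>\delta^2/d>2\delta^{d+2}$. By part 1, this has probability at most $2d(d+1)\delta^{d+2}\le\delta^{d+1}$, a contradiction.

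Now scan the indices in order, closing the current block as soon as it becomes active. At most $d$ blocks close. Each is an inactive set together with a last index, and the leftover set is inactive. Let $J$ consist of those last indices that are active as singletons. Then $J^c$ is a disjoint union of at most $2d+1$ inactive sets, which proves part 2.

For $j\in J$, part 1 gives $\Pr(|\langle\xi_j,\xi_{[L]}-\xi_j\rangle|>\delta^2)\le\delta^2$. The two vectors are independent and $\{j\}$ is active. So some value $v$ of $\xi_j$ has $|v|>\delta$ and $\Pr(|\langle v,\xi_{[L]}-\xi_j\rangle|>\delta^2)\le\delta$. Take $u=v/|v|$. ∎

## B. Proof of Theorem 3.1

We use normalized units. The implication $3\Rightarrow1$ is immediate.

For $2\Rightarrow3$, take $Z_i$ to range over the values of $Y_i$. Let $p$ be the law of $(Y_1,\dots,Y_d)$, and let $g(z)=y_0+\sum_iz_i$. By orthogonality, $\bar\nu_x$ is a product distribution. Choose $\mu_x=\bar\nu_x$ and apply (4).

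For $1\Rightarrow2$, take codes indexed by $m$ whose losses tend to $\mathcal L^*$. We pass to subsequences freely and mostly omit $m$. By (1) and (4),
$$\mathcal F(\rho_m)\to\mathcal L^*,\qquad\mathbb E\,D_{\rm KL}(\mu_X\|\bar\nu_X)\to0.$$

**The limiting law.** Let $\rho_m$ converge vaguely to a subprobability measure $\rho$. Then $Q_m\to\rho*\phi$ pointwise, and Fatou's lemma gives $\mathcal F(\rho)\le\mathcal L^*$. So $\rho\ne0$. Its mass is one, since otherwise normalizing it would contradict (1). Thus $\rho$ is an optimal reproduction law.

**Additivity.** Along a subsequence, $D_{\rm KL}(\mu_x\|\bar\nu_x)\to0$ for $P_X$-almost every $x$. Choose affinely independent points $x_0,\dots,x_d$ with this property, and translate so that $x_0=0$. By Pinsker's inequality, $\|\mu_{x_i}-\bar\nu_{x_i}\|_1\to0$. A small perturbation of the factors makes each $\mu_{x_i}$ strictly positive and preserves this convergence.

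The law of $g$ under $\bar\nu_0$, and hence under $\mu_0$, converges weakly to $\tilde\rho(dy)\propto\phi(y)\rho(dy)$. In particular, it is tight. Also, $\log(\mu_{x_i}/\bar\nu_{x_i})\to0$ in $\bar\nu_{x_i}$-probability. On each set $\{|g|\le M\}$, the ratio $\bar\nu_0/\bar\nu_{x_i}$ is bounded uniformly in $m$. So this convergence holds in $\mu_0$-probability as well.

Up to additive constants,
$$\log(\bar\nu_{x_i}/\bar\nu_0)=\langle x_i,g\rangle,\qquad\log(\bar\nu_0/p)=-|g|^2/2.$$
Logarithms of product measures are additive, and $x_1,\dots,x_d$ form a basis. Hence there are additive $G$ and $U$ with $G-g\to0$ and $U-|g|^2\to0$ in $\mu_0$-probability. By tightness, $U-|G|^2\to0$ too. Lemma A.1 therefore applies to $Z\sim\mu_0$ with some $\delta_m\to0$.

**Passing to the limit.** Pad $J$ with constant latents so that $|J|=d$. For $j\in J$, let $a_j$ be a most likely value of $Z_j$, and put $Y_j=G_j(Z_j)-G_j(a_j)$. Conditioning on $Z_j'=a_j$ increases probabilities by a factor of at most $q$. So the $Y_j$ are tight by (6), and their pairwise inner products tend to zero in probability by part 1 of the lemma.

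By part 2, fixing a suitable value of $Z'_{J^c}$ gives constants $y^{(m)}$ with $G-y^{(m)}-\sum_{j\in J}Y_j\to0$ in probability. These constants are bounded, by tightness. Along a subsequence, the constants converge and the $Y_j$ converge in law. The limits are independent, take at most $q$ values each, and are almost surely pairwise orthogonal. Their supports therefore span orthogonal subspaces.

Thus $\tilde\rho$ has the form in statement 2. Since $\phi(y_0+\sum_jy_j)$ factorizes over orthogonal components, $\rho\propto\tilde\rho/\phi$ has that form too. ∎

## C. Proof of Theorem 3.3

In this appendix, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. For finite measures on $\mathcal Z$, write
$$H^2(\mu,\nu)=\sum_z\big(\sqrt{\mu(z)}-\sqrt{\nu(z)}\big)^2 .$$

### C.1 Reduction to a flat source

Let $p$ be a strictly positive product measure on $\mathcal Z$, **of arbitrary total mass**. Let $g:\mathcal Z\to\mathbb R^d$, and define $\nu_x$ and $Q$ by (3). For each $k\in\mathbb Z^d$, let $\mu_k$ be a product probability measure. With $N(k)=\{k,k\pm e_1,\dots,k\pm e_d\}$, define the *local loss*
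$$E_k=\sum_{y\in N(k)}H^2(\mu_y,\nu_y)+\int\big(\sqrt{Q(x)}-1\big)^2\phi(x-k)\,dx .$$
It is positive, because $Q$ is integrable and so cannot be identically one.

**Proposition C.1.** *There are $C_0\ge1$ and $c_0>0$, depending only on $d$, such that for $n=\lceil C_0q/\sqrt{\log q}\,\rceil$,*
$$n^{-d}\sum_{k\in\{1,\dots,n\}^d}E_k\ \ge\ c_0/n .$$

We first deduce the theorem. Take any code with finite loss, and let $f$ be the source density in normalized units. Relative entropy dominates $H^2$, so (5) gives
$$\int H^2(f(x)\mu_x,\nu_x)\,dx\le\gamma.$$
Put $\kappa(t)=\int(\sqrt{f(x+t)}-\sqrt{f(x)})^2dx\le2$. A shift by $t$ is a shift by $t/\sqrt{2\lambda}$ in the original units. By continuity of translation in $L^2$, we have $\kappa(t)\to0$ for each fixed $t$ as $\lambda\to\infty$.

For $x_0$ with $f(x_0)>0$, apply Proposition C.1 to the measure $p/f(x_0)$, the decoder $g-x_0$ and the distributions $\mu_{x_0+k}$. Let
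$$e(x_0,t)=H^2\big(\mu_{x_0+t},\ \nu_{x_0+t}/f(x_0)\big).$$
The triangle inequality gives
$$\int f(x_0)\,e(x_0,t)\,dx_0\le2\gamma+2\kappa(t),\qquad\Big(\sqrt{Q(x_0+t)/f(x_0)}-1\Big)^2\le e(x_0,t).$$
Average the proposition over $x_0\sim f$, using dominated convergence for the Gaussian integral of $\kappa$. This gives
$$c_0/n\le(4d+4)\gamma+o(1),$$
where the $o(1)$ term does not depend on the code. Together with (2), this proves Theorem 3.3.

It remains to prove the proposition. By continuity, we may assume that each $\mu_k$ is strictly positive.

### C.2 Structure where the local loss is small

Call $k$ *regular* if $E_k\le\epsilon_*$. The small constant $\epsilon_*=\epsilon_*(d)$ is chosen after all other constants in Lemmas C.2 and C.3. For regular $k$, put
$$T_k=\tfrac12\sqrt{\log(1/E_k)},\qquad\delta_k=E_k^{1/(5d+10)}.$$
Given $J\subseteq[L]$, write $z=(a,b)$ with $a=z_J$ and $b=z_{J^c}$. Correspondingly, write $\mu_y=\alpha_y\otimes\beta_y$ and $p=p_A\otimes p_B$, with $p_B$ a probability measure.

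**Lemma C.2.** *There is $r=r(d)>0$ such that every regular $k$ has a set $J=J_k$, with $|J|\le d$, and a set $\mathcal B_k$ of values of $b$ with the following properties.*

*(a) On a set of $\mu_k$-probability at least $0.99$, we have $\mu_k\le C\mu_y$ for all $y\in N(k)$.*

*(b) Let $\pi_k(j)=\Pr(|g(Z)-g(Z^{\{j\}})|>r)$, where $Z,Z'\sim\mu_k$. Then $\pi_k(j)\ge1/2$ for $j\in J$, and $\pi_k(j)\le C\delta_k$ for $j\notin J$.*

*(c) We have $\beta_k(\mathcal B_k^c)\le CE_k$. For $b,b'\in\mathcal B_k$ and $y\in N(k)$,*
$$\frac{\beta_y(b)}{p_B(b)}\le C\,\frac{\beta_y(b')}{p_B(b')}.$$

*(d) For each $b\in\mathcal B_k$, at least $cT_k^d$ values of $a$ satisfy $|g(a,b)-k|\le C$.*

The exceptional mass in (c) is linear in $E_k$. This is what will rule out slow transitions.

*Proof.* Translate so that $k=0$, and drop the subscript from $E$, $T$ and $\delta$. Probabilities refer to $\mu_0$.

Say that $z$ is *$\eta$-matched at $y$* if $|\log(\mu_y(z)/\nu_y(z))|\le\eta$. For every set $F$, every $y\in N(0)$ and $0<\eta\le1$, the definition of $H^2$ gives
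$$\mu_0(F)\le2\nu_0(F)+2E,\qquad\nu_y(\text{not $\eta$-matched at }y)\le9E/\eta^2. \tag{7}$$
Since $\nu_y/\nu_0=e^{\langle y,g\rangle-|y|^2/2}$, it follows that for $M\ge0$,
$$\Pr\big(Z\text{ is not $\eta$-matched at some }y\in N(0)\text{ with }\langle y,g(Z)\rangle\ge-M\big)\le Ce^ME/\eta^2. \tag{8}$$

**Step 1: the reconstruction is spread out.** Let $\phi_v$ be the density of $\mathcal N(0,vI_d)$. Put
$$\tilde\nu(z)=p(z)\phi_2(g(z)),\qquad\chi(t)=\sum_z\tilde\nu(z)e^{i\langle t,g(z)\rangle}.$$
The identity $\phi(x)\phi(x-y)=\phi_2(y)\phi_{1/2}(x-y/2)$ gives
$$\int(Q(x)-1)\phi(x)e^{2i\langle t,x\rangle}dx=e^{-|t|^2}\chi(t)-e^{-2|t|^2}.$$
The left side has modulus at most $\int|Q-1|\phi\le E+2\sqrt E\le3\sqrt E$. Since $\sqrt E=e^{-2T^2}$, we obtain $|\chi(t)|\le4e^{-|t|^2}$ for $|t|\le T$.

We use the concentration inequality of Esseen (1966). A finite measure on $\mathbb R^l$ with Fourier transform $\chi$ gives each ball of radius $s$ mass at most $C_ls^l\int_{|t|\le1/s}|\chi(t)|\,dt$. Apply it to the image of $\tilde\nu$ under $g$, and to the one-dimensional projections of that image. Then use $\nu_0=2^{d/2}e^{-|g|^2/4}\tilde\nu$, (7) and $E\le T^{-d}$. For all $s\ge1/T$, $v\in\mathbb R^d$, $\theta\in\mathbb R$ and unit vectors $u$, we get
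$$\Pr(|g-v|\le s)\le Cs^d,\qquad\Pr(|\langle u,g\rangle-\theta|\le s)\le Cs. \tag{9}$$
Since $\chi(0)\le4$, we also get
$$\Pr(|g|>M)\le Ce^{-M^2/4}+2E. \tag{10}$$

**Step 2: at most $d$ latents matter.** Call $z$ *typical* if $|g(z)|\le2T$ and $z$ is $E^{1/4}$-matched at every $y\in N(0)$. We have $e^{-T^2}=E^{1/4}$ and $e^{2T}\le e^{1+T^2}$. So (8) and (10) show that $Z$ is typical with probability at least $1-CE^{1/4}$. The typical $z$ with $|g(z)|$ below a large constant give (a).

Define the additive functions
$$G=\Big(\log\frac{\mu_{e_i}}{\mu_0}+\frac12\Big)_{i=1}^d,\qquad U=-2\log\frac{\mu_0}{\phi(0)\,p}.$$
At typical points, $|G-g|\le CE^{1/4}$ and $\big|U-|G|^2\big|\le CTE^{1/4}$. Since $\delta^{d+2}=E^{1/5}$, Lemma A.1 applies when $\epsilon_*$ is small. Let $J$ be the set it provides.

By (9), there is a constant $r$ such that $\Pr(|\langle u,g(Z)-g(Z')\rangle|>2r)\ge3/4$ for all unit vectors $u$. For $j\in J$, take $u$ from part 3 of Lemma A.1. Outside an event of probability $C\delta$,
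$$|g(Z)-g(Z^{\{j\}})|\ge|\langle u,g(Z)-g(Z')\rangle|-C\delta.$$
Hence $\pi_0(j)\ge1/2$. For $j\notin J$, part 2 and (6) give $\pi_0(j)\le C\delta$. This proves (b).

**Step 3: a reference value of $b$.** Write $Z=(A,B)$ and $Z'=(A',B')$. With probability at least $1-C\delta$, the point $(A,B')$ is typical and $|g(A,B)-g(A,B')|\le C\delta$. Fix a value $b_0$ of $B'$ for which the same probability bound holds, and put $g_0(a)=g(a,b_0)$.

Since $\delta$ is exponentially small in $T^2$, we may assume that $C\delta\le T^{-d}$. Then $g_0(A)$ satisfies (9), with larger constants. By (10), there are also a constant $M$ and a set $\mathcal A_0$ with $\alpha_0(\mathcal A_0)\ge1-2^{-d-2}$, on which $(a,b_0)$ is typical and $|g_0(a)|\le M$.

**Step 4: the linear bound.** Let $\eta\le1/(4\sqrt d)$ be a small constant, fixed below. We take $\epsilon_*\le\eta^4$, so typical points are $\eta$-matched. Call $z$ *good* if it is $\eta$-matched at every $y\in N(0)$ with $\langle y,g(z)\rangle\ge-M-2$. Define
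$$\mathcal B_0=\big\{b:\ \alpha_0\{a:(a,b)\text{ is not good}\}\le2^{-d-2}\big\}.$$
By (8) and Markov's inequality, $\beta_0(\mathcal B_0^c)\le CE/\eta^2$.

Fix $b\in\mathcal B_0$. Choose $y_i\in\{\pm e_i\}$ so that, with probability at least $2^{-d}$, we have $\langle y_i,g(A,b)\rangle\ge0$ for all $i$. Let $\mathcal A$ be the set of $a\in\mathcal A_0$ for which these inequalities hold and $(a,b)$ is good. Then $\alpha_0(\mathcal A)\ge2^{-d-1}$. Put
$$\omega_y=\log\frac{\beta_y(b)}{p_B(b)}-\log\frac{\beta_y(b_0)}{p_B(b_0)}.$$
Whenever $(a,b)$ and $(a,b_0)$ are both $\eta$-matched at $y$, the factors $\alpha_y(a)$ and $p_A(a)$ cancel, leaving
$$\Big|\omega_y+\tfrac12|y-g(a,b)|^2-\tfrac12|y-g_0(a)|^2\Big|\le2\eta. \tag{11}$$
For $a\in\mathcal A$, this holds at $y=0,y_1,\dots,y_d$. Subtracting the case $y=0$ from the others gives
$$g(a,b)=g_0(a)+t+w(a),\qquad|w(a)|\le4\sqrt d\,\eta\le1,$$
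where $t=\sum_i(\omega_{y_i}-\omega_0)y_i$ does not depend on $a$. Substituting this into (11) at $y=0$ gives
$$\Big|\langle g_0(a),t\rangle+\tfrac12|t|^2+\omega_0\Big|\le C\eta(1+|t|),$$
with $C$ independent of $\eta$.

If $|t|\ge1$, then $g_0(\mathcal A)$ lies in a slab of half-width $2C\eta$. By (9) for $g_0(A)$, this forces $\alpha_0(\mathcal A)\le C(\eta+1/T)$. Choose $\eta$, and then $\epsilon_*$, so that this bound is less than $2^{-d-1}$. It follows that $|t|<1$, so $|g(a,b)|\le M+2$ on $\mathcal A$.

For $a\in\mathcal A$, the good point $(a,b)$ is therefore matched at *every* $y\in N(0)$. Now (11) gives $|\omega_y|\le C$ for all these $y$, which proves (c).

Finally, the ball bound (9) for $g_0(A)$ with $s=1/T$ gives $\max_a\alpha_0(a)\le CT^{-d}$. Hence $|\mathcal A|\ge cT^d$, which proves (d). ∎

**Lemma C.3.** *If $k$ and $k'$ are adjacent regular points, then $J_k=J_{k'}$ and*
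$$p_B(\mathcal B_k\setminus\mathcal B_{k'})\le CE_{k'}\,p_B(\mathcal B_k).$$

*Proof.* Applying (a) to both $Z$ and $Z'$ gives $\pi_k(j)\le C\pi_{k'}(j)+0.02$. For small $\epsilon_*$, part (b) then implies $J_k\subseteq J_{k'}$. The reverse inclusion follows by symmetry.

By (a) and (c), $\beta_{k'}(\mathcal B_k)\ge c\,(\beta_k(\mathcal B_k)-0.01)\ge c'$ for a constant $c'>0$. Apply (c) at $k$ with $y=k'$, and then at $k'$:
$$\frac{p_B(\mathcal B_k\setminus\mathcal B_{k'})}{p_B(\mathcal B_k)}\le C\,\frac{\beta_{k'}(\mathcal B_k\setminus\mathcal B_{k'})}{\beta_{k'}(\mathcal B_k)}\le CE_{k'}.\qquad∎$$

### C.3 Proof of Proposition C.1

Suppose that the average of $E_k$ over $\{1,\dots,n\}^d$ is less than $c_0/n$. Join two independent uniform points of this box by the lattice path that adjusts the coordinates in order. Its $i$th leg lies on a uniformly distributed line in direction $e_i$. The expected sum of the local losses along the path is therefore at most $dc_0$.

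By Markov's inequality, with probability at least $1/2$, this sum is at most $4dc_0$ and the endpoint $k$ has $E_k\le4c_0/n$. Fix a starting point $k_0$ for which the set $\Lambda$ of such endpoints has size at least $n^d/2$.

Take $c_0$ small, and let $k_0,k_1,\dots,k_m=k$ be the path to some $k\in\Lambda$. All its points are regular, so they share the set $J=J_{k_0}$ by Lemma C.3. Put $P_i=p_B(\mathcal B_{k_i})>0$. Lemma C.3 gives $(1-CE_{k_i})P_{i+1}\le P_i$, and hence $P_i\le2P_0$ for all $i$. Applying it in the other direction gives
$$p_B(\mathcal B_{k_0}\setminus\mathcal B_k)\le\sum_{i<m}CE_{k_{i+1}}P_i\le8dCc_0P_0\le P_0/2 .$$
Averaging over $b\in\mathcal B_{k_0}$ with weights $p_B(b)$, we find a single $b^*$ that belongs to $\mathcal B_k$ for at least $n^d/4$ points $k\in\Lambda$.

Each of these points has $E_k\le1/n$. By Lemma C.2(d), each has at least $c(\log n)^{d/2}$ values of $a$ with $|g(a,b^*)-k|\le C$. There are at most $q^d$ values of $a$, and each is counted for a bounded number of lattice points. Therefore
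$$q^d\ge c\,n^d(\log n)^{d/2}.$$
The constant $c$ does not depend on $C_0$. Since $n\ge C_0q/\sqrt{\log q}\ge\sqrt q$, this is false for large $C_0$. ∎

## D. Proof of Theorem 4.1

By (2), it suffices to bound the excess $\gamma$ in (5). This excess adds over independent components that are coded separately, so case 3 follows from cases 1 and 2. Constants $C_f$ may depend on $f$, but not on $q$ or $\lambda$. Limits are taken as $\lambda\to\infty$ with $q$ fixed.

In the original units, let $\Omega=[-V,V]^d$. In case 1, choose a constant $V$ so that $\Omega$ contains the support. In case 2, choose $V=C_f\sqrt{\log q}\ge1$ so that
$$\int_{\Omega^c}(f+f^{1/3})\le q^{-2}.$$
In both cases, $\operatorname{vol}\Omega\le C_f\sqrt{\log q}$.

**The code.** Split $\Omega$ into $n^d$ equal cubes, called tiles, where $n=(q-1)2^m$. Write their side in normalized units as $q\Delta$. For large $\lambda$, choose $m$ so that $1/2<\Delta\sqrt{\log q}\le1$. Sort the tiles by probability and divide them into $q-1$ consecutive groups of equal size. The latents are as follows.

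- One deterministic latent names the group, with a $q$th letter for $\Omega^c$. Its prior is its true distribution.
- A further $md$ bits and $d-1$ latents with $q-1$ letters name the tile within its group. They are deterministic and have uniform priors.
- Each coordinate has one stochastic $q$-ary latent with a uniform prior. Let $t\in[0,q\Delta]$ be the normalized position within the tile along that coordinate. The letter $a\in\{1,\dots,q\}$ is drawn with probability proportional to $\phi(t-(a-\frac12)\Delta)$, and is decoded to the position $(a-\frac12)\Delta$.

Put $\Theta(t)=\Delta\sum_{a=1}^q\phi(t-(a-\frac12)\Delta)$. Let $\bar f$ be the average of $f$ over each group, and $f_n$ its average over each tile. The contribution of $\Omega$ to (5) is exactly
$$\int_\Omega f\log\frac f{\bar f}\ -\ \sum_{i=1}^d\int_\Omega f(x)\log\Theta(t_i(x))\,dx. \tag{12}$$

**The first term.** The $f_n$ are uniformly bounded and converge to $f$ in $L^1(\Omega)$. So this term equals $\int_\Omega f_n\log(f_n/\bar f)+o(1)$. By $\log u\le u-1$, each group contributes at most its volume times the oscillation of $f_n$ on it. Because the tiles are sorted, these oscillations sum to at most $\|f\|_\infty$. The first term is thus at most
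$$\frac{\|f\|_\infty\operatorname{vol}\Omega}{q-1}+o(1)\le C_f\frac{\sqrt{\log q}}q+o(1).$$

**The second term.** Let $\Theta_\infty$ be the sum defining $\Theta$, extended to all $a\in\mathbb Z$. Poisson summation gives
$$|\Theta_\infty-1|\le2\sum_{l\ge1}e^{-2\pi^2l^2/\Delta^2}\le1/q.$$
Since $\Delta\le2$ and $q\Delta\ge1$, we have $\phi(2)\le\Theta\le2$ on $[0,q\Delta]$. With $W$ standard normal,
$$\int_0^{q\Delta}(\Theta_\infty-\Theta)\le2\Delta\sum_{l\ge1}\Pr\big(W>(l-\tfrac12)\Delta\big)\le C.$$
As $-\log\Theta\le C(1-\Theta)_+$, the average of $-\log\Theta$ over a tile is at most $C/q+C/(q\Delta)\le C\sqrt{\log q}/q$. Replacing $f$ by $f_n$ changes the second term of (12) by $o(1)$. That term is therefore at most $Cd\sqrt{\log q}/q+o(1)$.

**The tail in case 2.** On $\Omega^c$, the latents other than the group label have $M=2^mq$ joint values. Use them deterministically to index an optimal $M$-level quantizer for the tail. By Zador's theorem for scalar densities with a finite third moment (Bucklew & Wise, 1982), its contribution to the distortion is
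$$D_{\rm tail}=\frac{1+o(1)}{12M^2}\Big(\int_{\Omega^c}f^{1/3}\Big)^3.$$
Our choices give
$$\frac{M}{\sqrt{2\lambda}}=\frac{2V}{(q-1)\Delta}\in[1/q,\ C_f].$$
With $\tau=\Pr(X\notin\Omega)\le q^{-2}$, the contribution of the tail to (5) is at most
$$\tau\log\frac{\|f\|_\infty M\sqrt{\pi/\lambda}}\tau+\lambda D_{\rm tail}\le C_f\sqrt\tau+q^{-4}+o(1)\le\frac{C_f}q+o(1).$$
Adding the three bounds completes the proof. ∎

## E. Proof of Theorem 4.2

Rescale the source to $[0,2^L]$. The multiplier becomes $1/(2s)$ with $s=0.135$. Label the points $\frac12,\frac32,\dots,2^L-\frac12$ with a Gray code, and use the uniform prior.

If $x$ lies between two neighboring points, choose each of them, $y$, with probability proportional to $e^{-(x-y)^2/2s}$. Their labels differ in one bit, so this encoder is a product distribution. On the two outer half-cells, choose the nearest point.

Rounding to the nearest point everywhere would have loss $L\log2+1/(24s)$. At distance $v$ from the midpoint of two neighbors, randomizing lowers the loss by $\log(1+e^{-v/s})$. The saving over one interval is
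$$2\int_0^{1/2}\log(1+e^{-v/s})\,dv\ge2s\Big(\frac{\pi^2}{12}-e^{-1/(2s)}\Big)>0.215414 .$$
There are $2^L-1$ such intervals. The Shannon lower bound on the loss is $L\log2-\frac12\log(2\pi s)$, and
$$\frac1{24s}+\frac12\log(2\pi s)<0.226342 .$$
Hence
$$\Gamma_2(\lambda)\le0.226342-(1-2^{-L})\,0.215414\le0.01093+0.22\cdot2^{-L}.\qquad∎$$
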